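\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\am}{\operatorname{am}}

\begin{document}

\title{An exponential lower bound for empirical processes of half-spaces under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

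\begin{abstract}
The bracketing theorems of Andrews \& Pollard and of Mohr require a mixing rate $\alpha(t)\le t^{-\beta}$ whose exponent grows linearly with the dimension. This paper shows that, for finite sample bounds, this requirement is necessary up to a logarithm. For triangular arrays with identically distributed entries in $\R^d$ and $\beta\ge2$, the worst-case expected supremum of the empirical process over half-spaces is $\exp(\Theta(d/\beta))$, up to polynomial factors in $d$. For strictly stationary sequences it is at least $cd^{-1}\exp(c\sqrt d/\beta)$. For fixed $\beta$ and $\eta$, and $d=\lceil n^\eta\rceil$, a row of $n$ observations can miss a half-space whose probability is of order $(\log\log n)^{-1/2}$. Orthants have bracketing numbers of the same type but behave differently: for them the supremum is at most $\exp(Cd^{1/3}\log^2(2d))$.
\end{abstract}

\noindent AMS 2010 Classification: Primary 60E15, Secondary 60F17\\
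\noindent Keywords: empirical processes, maximal inequalities, half-spaces, high dimension, $\alpha$-mixing

\section{Introduction}

Uniform limit theorems for dependent data balance the size of the index class against the decay of dependence. For classes with $d$ parameters, such as half-spaces or orthants in $\R^d$, the usual conditions for strongly mixing data become more restrictive as $d$ grows. For independent data the dimension only costs a factor of order $\sqrt d$ in the expected supremum. It is natural to ask whether the difference is real.

Under absolute regularity, coupling reduces the problem to the independent case. Yu \cite{Yu} treated VC classes in this way, Doukhan, Massart \& Rio \cite{DMR} proved a bracketing theorem, and Deb \& Mukherjee \cite{DM} obtained finite sample bounds. For strongly mixing arrays, Andrews \& Pollard \cite{AP} proved equicontinuity for bounded classes, and Mohr \cite{Mohr} removed the boundedness. With bracketing numbers of order $x^{-D}$ and $\alpha(t)=O(t^{-\beta})$, Theorem 2.5 in \cite{Mohr} asks for $\gamma>0$ and an even $Q$ with
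\begin{equation}\label{trade}
Q>D(\gamma/2+1),\qquad \beta>(Q-1)(2/\gamma+1).
\end{equation}
Thus $\beta$ has to grow linearly with $D$. Ben Hariz \cite{BH} and Scholze \& Steland \cite{SS} gave related results for polynomial rates, and Dedecker, Kroll, Merlev\`ede \& Wendler \cite{DKMW} recently treated geometric rates. On the other hand, Rio \cite[Chapter 7]{Rio} showed that $\beta>1$ suffices for the convergence of the empirical distribution function of a stationary sequence with continuous marginals, in every fixed dimension.

Rio's result suggests that the dependence on the dimension in \eqref{trade} is an artefact of the proof, and no lower bound on this dependence seems to be known. The present paper shows that it is not an artefact when bounds valid for all sample sizes are wanted. For half-spaces and the arrays considered in \cite{Mohr}, a bound polynomial in $d$ holds if and only if $\beta$ is at least of order $d/\log d$. The examples are samples over a finite field which lie in one hyperplane, although past and future are almost independent at every cut. For orthants, which appear in the changepoint application of \cite{Mohr}, a subexponential bound is proved. Hence the order of the bracketing exponent does not determine the cost of dimension.

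Section \ref{results} contains the definitions and the main results. Two consequences are discussed in Section \ref{appl}, and the proofs are collected in Section \ref{proofs}.

\section{Dimension and mixing rate}\label{results}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Other dependencies are shown by subscripts.

\subsection{Definitions and notations}

\begin{definition}[Admissible rows]
For random variables $X_1,\dots,X_n$ let
\[\alpha(t):=\sup_k\ \sup_{\substack{A\in\sigma(X_j:j\le k)\\B\in\sigma(X_j:j\ge k+t)}}|P(A\cap B)-P(A)P(B)|.\]
The row is called \textit{$\beta$-admissible} if its entries are identically distributed and $\alpha(t)\le t^{-\beta}$ for all $t\ge1$.
\end{definition}

One such row for each $n$ gives a strongly mixing triangular array in the sense of \cite{Mohr}. The common law of the entries is also denoted by $P$, and their empirical measure by $P_n$. Let $G_n:=\sqrt n(P_n-P)$ and $\|G_n\|_\cF:=\sup_{f\in\cF}|G_n(f)|$, where sets are identified with their indicators. Let $\cH_d$ be the class of closed half-spaces and $\cO_d$ the class of orthants $\{x:x\le z\}$ in $\R^d$.

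\begin{definition}[Maximal constant]
Let $K(\cF,\beta)$ be the supremum of $E^*\|G_n\|_\cF$ over all $n$ and all $\beta$-admissible rows. Let $K^{\rm st}(\cF,\beta)$ be the same supremum over initial segments of strictly stationary sequences with $\alpha(t)\le t^{-\beta}$ for all $t\ge1$.
\end{definition}

\begin{definition}[Bracketing type]
A class $\cF$ of sets has \textit{type} $(A,D)$, where $A\ge2$ and $D\ge1$, if the following holds for every law $P$ and every $\ep\in(0,1]$. There are at most $(A/\ep)^D$ pairs of measurable sets $L\subset U$ with $P(U\setminus L)\le\ep$, such that every member of $\cF$ lies between the sets of some pair.
\end{definition}

Both $\cH_d$ and $\cO_d$ have type $(Cd,Cd)$, see Lemma \ref{brackets}.

\subsection{Main results}

\begin{theorem}[Half-spaces]\label{main}
For all $d\ge1$ and $\beta\ge2$,
\begin{equation}\label{two}
\frac1{12d}\,2^{d/(68\beta)}\le K(\cH_d,\beta)\le Cd^2\,2^{Cd/\beta},
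\end{equation}
and
\begin{equation}\label{stat}
K^{\rm st}(\cH_d,\beta)\ge\frac cd\,2^{c\sqrt d/\beta}.
\end{equation}
For $n\ge\exp(Cd^2)$, every $\beta$-admissible row satisfies $E^*\|G_n\|_{\cH_d}\le Cd^2$.
\end{theorem}

\begin{remark}
By \eqref{two}, for exponents $\beta_d\ge2$ the constant $K(\cH_d,\beta_d)$ is polynomially bounded if and only if $d/\beta_d=O(\log d)$. In this sense \eqref{trade} can be improved by a factor $\log d$ and no more. The last assertion shows that the obstruction disappears for very large $n$, so that a limit theorem in fixed dimension cannot detect it. The rows behind \eqref{two} are not stationary, and the exact order of $K^{\rm st}$ is left open.
\end{remark}

The second result shows that the uniform law of large numbers can be extremely slow when the sample size is any fixed power of the dimension.

\begin{theorem}[Empty half-spaces]\label{empty}
Fix $\beta\ge2$ and $\eta\in(0,1)$, and let $d=\lceil n^\eta\rceil$. The following hold for all sufficiently large $n$.
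\begin{enumerate}
\item[(i)] There is a $\beta$-admissible row in $\R^d$ such that, almost surely, some $H\in\cH_d$ satisfies
\[P_n(H)=0\quad\text{and}\quad P(H)\ge c_{\beta,\eta}(\log\log n)^{-1/2}.\]
\item[(ii)] There is a strictly stationary sequence in $\R^d$, depending on $n$, with $\alpha(t)\le t^{-\beta}$ for all $t\geq1$ such that, with probability at least $1/2$, some $H\in\cH_d$ satisfies
\[P_n(H)=0\quad\text{and}\quad P(H)\ge c_{\beta,\eta}(\log n\,\log\log n)^{-1/2}.\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose instead that the coefficients of absolute regularity are at most $t^{-\beta}$, and $n\geq d$. Coupling each of the $b$ subsequences of step $b$ with an independent one gives
\[E^*\sup_{H\in\cH_d}|P_n(H)-P(H)|\le C\big(\sqrt{db/n}+b^{-\beta}\big).\]
For $b=\lceil(n/d)^{1/3}\rceil$ this is at most $C(d/n)^{1/3}$. So a polynomial rate under absolute regularity can become an iterated logarithm under strong mixing.
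\end{remark}

\begin{theorem}[Orthants]\label{orth}
For all $d\ge1$ and $\beta\ge2$,
\[K(\cO_d,\beta)\le\exp\Big(C\log^2(2d)\big(1+(d/\beta^2)^{1/3}\big)\Big).\]
\end{theorem}

For fixed $\beta$ and large $d$, this is smaller than both lower bounds in Theorem \ref{main}. It is not claimed to be sharp. Section \ref{am} describes an obstacle to improving it substantially.

\section{Applications}\label{appl}

\subsection{Spurious thresholds in a linear index}

The threshold test in Section 3.1 of \cite{Mohr} compares mean responses on the two sides of a threshold. If the threshold variable is an unknown linear combination of $d$ regressors, the corresponding process is indexed by $\cH_d$. Moment, mixing and bracketing conditions alone do not keep it at its usual scale.

\begin{corollary}\label{spurious}
Fix $\beta\ge2$ and $\eta\in(0,1)$, and let $d=\lceil n^\eta\rceil$. For all large $n$ there is a $\beta$-admissible row $(Y_t,X_t)\in\{-1,1\}\times\R^d$ such that, for each $t$, $Y_t$ is a fair sign independent of $X_t$, and
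\[E\sup_{H\in\cH_d}\Big|\frac1n\sum_{t=1}^nY_tI\{X_t\in H\}\Big|\ge c_{\beta,\eta}(\log\log n)^{-1/2}.\]
\end{corollary}

The martingale difference condition of the example in \cite{Mohr} is not imposed here.

\subsection{Distribution functions and communication complexity}\label{am}

Let $\am(m)$ be the least $d$ for which there is a random union $\mathcal U$ of $d$ product sets $A_i\times B_i\subset\F_2^m\times\F_2^m$ with the following property. Each pair $(s,w)$ with $\langle s,w\rangle=0$ lies in $\mathcal U$ with probability at least $3/4$, and each other pair with probability at most $1/4$. Then $\log_2\am(m)$ is the Arthur--Merlin communication complexity of the inner product, with error $1/4$.

\begin{corollary}\label{barrier}
For all $m\ge1$ and $\beta\ge2$, it holds that $K(\cO_{\am(m)},\beta)\ge c\,2^{c\sqrt{m/\beta}}$.
\end{corollary}

A polynomial bound on $K(\cO_d,2)$ would therefore show that this complexity is at least of order $\sqrt m$. Even a bound $\exp(d^{o(1)})$ would show that it is $\omega(\log m)$. A superlogarithmic lower bound for an explicit function in this model is a long-standing problem, see \cite{GPW}, and to our knowledge it is still open.

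\section{Proofs of main results}\label{proofs}

The lower bounds rest on the weak dependence between the members of a random flag. Bounds of this kind are familiar from high-dimensional expanders, see Dikstein \& Dinur \cite{DD}. For finitely valued variables, let $\rho(U;V\mid Z)$ be the largest maximal correlation of $U$ and $V$ conditionally on a value of $Z$.

\begin{lemma}\label{flag}
Let $q$ be a prime power. Let $(U_j)$ be a uniformly distributed flag of subspaces of $\F_q^m$, with prescribed dimensions that differ pairwise by at least $\Delta$. For disjoint index sets $\cL,\cR,\mathcal C$,
\[\rho(U_\cL;U_\cR\mid U_{\mathcal C})\le|\cL|\,|\cR|\,q^{-\Delta/2}.\]
\end{lemma}

\begin{proof}
First let $U\subset U'$ be a uniform pair of dimensions $k$ and $k+1$, with $1\le k\le m-2$. Write $[j]=(q^j-1)/(q-1)$. The walk from $U$ to $U'$ and back has the matrix $([m-k]I+M)/([m-k][k+1])$, where $M$ is the adjacency matrix of the Grassmann graph. The second largest eigenvalue of $M$ is $q^2[k-1][m-k-1]-1$, see \cite[Theorem 9.3.3]{BCN}. Hence
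\[\rho(U;U')^2=\frac{q[k][m-k-1]}{[k+1][m-k]}\le\frac1q.\]
A uniform complete flag is a Markov chain. So a uniform nested pair whose dimensions differ by at least $\Delta$ has maximal correlation at most $q^{-\Delta/2}$.

Given any other members of the flag, $U_i$ and $U_j$ are either independent or correspond to a uniform nested pair in a quotient space. The same bound thus holds conditionally. Finally, the identity
\[\Cov(f,g)=\Cov(E[f|U],g)+E[\Cov(f,g|U)]\]
and the Cauchy--Schwarz inequality give
\[\rho((U,U');V\mid Z)\le\rho(U;V\mid Z)+\rho(U';V\mid U,Z).\]
Applying this repeatedly in both arguments leaves $|\cL||\cR|$ terms of the above form.
\end{proof}

In the next three lemmas, hyperplanes over finite fields are linear subspaces.

\begin{lemma}\label{tree}
Let $q$ be prime, $J,\Delta\ge1$ and $m=2+J\Delta$. There are $W_1,\dots,W_{2^J}$, each uniform on $\F_q^m$, which all lie in one uniformly distributed hyperplane $U$ and satisfy $\alpha(1)\le2^Jq^{-\Delta/2}$. Given $U$, each $W_t$ is zero with probability $q^{-m}$ and otherwise uniform on $U\setminus\{0\}$. If $\beta\geq1$ and $q^\Delta\ge2^{4\beta J}$, every initial segment is $\beta$-admissible.
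\end{lemma}

\begin{proof}
Consider a binary tree with leaves $1,\dots,2^J$, in this order. Each node of height $j$ receives a subspace of dimension $1+j\Delta$. The root receives $U$. Recursively, the two children of a node receive independent uniform subspaces of the subspace of their parent. Let $W_t$ be zero with probability $q^{-m}$, and otherwise a uniform nonzero vector on the line at leaf $t$. The claims on the distributions follow by symmetry.

Fix $t$. The subspaces on the path from leaf $t$ to the root form a uniform flag $U_0\subset\dots\subset U_J$. At each height $j\ge1$, one subtree branches off this path, and it is generated from $U_j$ and independent randomness. Let $\cL$ consist of $0$ and the heights at which this subtree lies to the left, and let $\cR$ consist of the other heights. Then $(W_u)_{u\le t}$ is a function of $U_\cL$ and a noise variable, and $(W_u)_{u>t}$ is a function of $U_\cR$ and a second noise variable. The two noise variables and the flag are independent. Lemma \ref{flag} yields
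\[\alpha(1)\le\tfrac14|\cL||\cR|q^{-\Delta/2}\le2^Jq^{-\Delta/2}.\]
Under the last assumption this is at most $2^{-\beta J}$. Moreover $\alpha(t)\le\alpha(1)$ for all $t$, and $\alpha(t)=0$ for $t\ge2^J$.
\end{proof}

The position in the tree can be read off from both the past and the future. Hence a random shift does not give a stationary example. Instead, a variant of the $q$-analogue of the move-to-front chain \cite{Brown} is used.

\begin{lemma}\label{chain}
Let $p$ be prime, $\beta\ge2$, $J\ge2$ and $2^J\ge\beta$. For some $m\le C\beta J^2\lceil\beta J/\log p\rceil$ there is a strictly stationary sequence, uniform on $\F_p^m$ and with $\alpha(t)\le t^{-\beta}$ for all $t\geq1$, whose first $2^{J-2}$ terms lie in a hyperplane with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\Delta=\lceil C_1\beta J\rceil$ with a large absolute constant $C_1$, and let $h=J\Delta$. Let $q$ be the least power of $p$ with $q\ge2^\Delta$. As a vector space over $\F_p$, $\F_q^h$ has the required dimension, and each of its hyperplanes lies in an $\F_p$-hyperplane.

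\textit{Step 1: Moves on flags.} Consider complete flags $F_0\subset\dots\subset F_h$ in $\F_q^h$, with the uniform measure. For $S\subset\{1,\dots,h-1\}$ let $\Pi_S$ be the conditional expectation given $(F_k)_{k\notin S}$, and let $\Pi$ be the expectation. As operators on $L^2$, Lemma \ref{flag} gives
\[\|\Pi_S\Pi_{S'}-\Pi_{S\cup S'}\|\le h^2q^{-1/2}.\]
Let $R_k$ be the Markov operator that replaces $F_k$ by a uniform choice among the $q$ other subspaces between $F_{k-1}$ and $F_{k+1}$. Then $R_k-\Pi_{\{k\}}=(\Pi_{\{k\}}-I)/q$. Consequently, every product $T$ of at most $h^2$ operators $R_k$ in which each $k$ occurs satisfies
\begin{equation}\label{prod}
\|T-\Pi\|\le2h^4q^{-1/2}.
\end{equation}
For $1\le i\le e\le h$, the \textit{move} $(i,e)$ draws $W$ uniformly from $F_e\setminus F_{e-1}$ and replaces $F_k$ by $F_{k-1}+\langle W\rangle$ for all $i\le k<e$. It has the same law as applying $R_{e-1},\dots,R_i$ in turn. In particular it preserves the uniform measure.

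Let $\kappa_t\in\{1,\dots,J\}$ be i.i.d.\ with $P(\kappa_t\ge j)=2^{1-j}$. Define a stationary chain of uniform flags, in which $F^{(t)}$ arises from $F^{(t-1)}$ by the move $(1,\kappa_t\Delta)$. Let $W_t$ be the vector drawn in this move. It is uniform among the nonzero vectors. With probability at least $1/2$, no $\kappa_t$ with $1\le t\le2^{J-2}$ equals $J$, and then all these $W_t$ lie in $F^{(0)}_{h-1}$. Replacing each $W_t$ independently by zero with probability $q^{-h}$ makes the marginal uniform and does not increase $\alpha$. This replacement is ignored below.

\textit{Step 2: Short lags.} Condition on $(\kappa_t)_{t\ge1}$, which is independent of $F^{(0)}$ and the past. Let $S_t$ be the span of $W_1,\dots,W_t$. By induction, $S_t$ is a member of $F^{(t)}$, and the members below it are determined by $W_1,\dots,W_t$. Indeed, let $e=\kappa_{t+1}\Delta$ and $i=\dim S_t+1$. There are two cases.
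\begin{itemize}
\item If $e<i$, then $W_{t+1}$ is drawn from a subset of $S_t$ determined by $W_1,\dots,W_t$. The members of index at least $i-1$ do not change.
\item If $e\ge i$, then the members of index at least $i$ change as in the move $(i,e)$, and the new $i$-th member is $S_{t+1}$. Given this change, $W_{t+1}$ is uniform on $S_{t+1}\setminus S_t$.
\end{itemize}
Let $F^+$ be the flag formed by the distinct spaces $S_t$. It follows that $(W_t)_{t\ge1}$ is generated from $F^+$ and independent randomness. Moreover, $F^+$ arises from $F^{(0)}$ by moves $(1,e_1),\dots,(h,e_h)$, where the $e_i\ge i$ are multiples of $\Delta$ determined by $(\kappa_t)$.

The operator $R_k$ occurs in these moves if $i\le k<e_i$ for some $i$. If $\Delta$ does not divide $k$, this holds with $i=k$. Let $k=j\Delta$ with $j<J$. Just before the first time with $\kappa_t>j$, the dimension of the span is at most $(j-1)\Delta$ plus the number of earlier times with $\kappa_t=j$. So $R_k$ occurs unless there are at least $\Delta$ such times, which has probability $2^{-\Delta}$. Now \eqref{prod} gives, for large $C_1$,
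\[\alpha(1)\le J2^{-\Delta}+2h^4q^{-1/2}\le2^{-4\beta J}.\]
This proves $\alpha(t)\le t^{-\beta}$ for $t\le2^{4J}$.

\textit{Step 3: Long lags.} By \eqref{prod}, each move with $\kappa_t=J$ has norm at most $1/2$ on centered functions. The other moves are contractions. Hence, for $t>2^{4J}$,
\[\alpha(t)\le\tfrac14(1-2^{-J})^{t-1}\le\exp(-t2^{-J})\le\exp(-\beta\sqrt t)\le t^{-\beta}.\qedhere\]
\end{proof}

The next lemma turns hyperplanes over a finite field into real half-spaces. Part (ii) uses the classical approximation of parity by signs of polynomials \cite{ABFR}.

\begin{lemma}\label{embed}
Let $p$ be prime, $m\ge2$ and $W$ uniform on $\F_p^m$.
\begin{enumerate}
\item[(i)] If $d\ge m$, there is a map $\phi:\F_p^m\to\R^d$ such that, whenever $w_1,\dots,w_n$ lie in a hyperplane,
\[\sup_{H\in\cH_d}\Big|\frac1n\sum_{t=1}^nI\{\phi(w_t)\in H\}-P(\phi(W)\in H)\Big|\ge\frac1{4mp}.\]
\item[(ii)] If $p=2$ and $d\ge(2m)^4$, there is a map $\phi:\F_2^m\to\R^d$ such that, for every hyperplane $U$, some $H\in\cH_d$ is disjoint from $\phi(U)$ and satisfies
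\[P(\phi(W)\in H)\ge c\min\Big\{1,\frac{\log d}{\sqrt{m\log m}}\Big\}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write the hyperplane as $s^\perp$ with $s\ne0$. Unused coordinates of $\R^d$ are set to zero.

(i) Identify $\F_p$ with $\{0,\dots,p-1\}\subset\R$. The real inner product $\langle s,w\rangle$ takes at most $mp$ values that are multiples of $p$. Together they have empirical mass $1$ and true mass $1/p\le1/2$. So one of them, say $v$, has excess mass at least $1/(2mp)$. One of the half-spaces $\{\langle s,x\rangle\le v\}$ and $\{\langle s,x\rangle\le v-1\}$ accounts for half of this.

(ii) Let $b=\lceil\log_2m\rceil$, and split the coordinates into $k=\lceil m/b\rceil$ groups $B$ of size at most $b$. There are at most $2m^2$ indicators $I\{w_B=v\}$. Let $r=\lfloor\log d/(4\log(2m))\rfloor\ge1$, and let $\phi(w)$ list all products of at most $2r$ of these indicators. Their number is at most $(2m)^{4r}\le d$.

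Let $S(w)$ be the number of groups with $\langle s_B,w_B\rangle=1$ in $\F_2$. This is a linear combination of the indicators, and it is even on $s^\perp$. Moreover $S(W)$ is binomial with parameters $k'$ and $1/2$, for some $1\le k'\le k$. By Chebyshev's inequality, the odd integers within $\sqrt{k'}$ of $k'/2$ have total probability at least $1/4$. There are at most $2\sqrt k$ of them. Hence some set $O$ of at most $r$ odd integers satisfies
\[P(S(W)\in O)\ge\tfrac14\min\{1,r/(2\sqrt k)\}.\]
The product $\prod_{a\in O}(S(w)-a)^2$ is a nonconstant affine function of $\phi(w)$. Let $H$ be the half-space on which this affine function is nonpositive. Then $\phi(w)\in H$ if and only if $S(w)\in O$. Finally $r/\sqrt k\ge c\log d/\sqrt{m\log m}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Independent fair coins and $n=1$ show that $K\ge K^{\rm st}\ge1/2$.

For \eqref{two} let $\Delta=\lceil16\beta\rceil$ and $J=\lfloor(d-2)/\Delta\rfloor\ge d/(17\beta)-2$. If $J\le0$, the bound $1/2$ suffices. Otherwise choose a prime $q\in[2^{J/4},2^{J/4+1}]$, so that $q^\Delta\ge2^{4\beta J}$. Lemmas \ref{tree} and \ref{embed}(i) give an admissible row $\phi(W_t)$ of length $n=2^J$ with
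\[\|G_n\|_{\cH_d}\ge\frac{2^{J/2}}{4dq}\ge\frac{2^{J/4}}{8d}\ge\frac{2^{d/(68\beta)}}{12d}\quad\text{almost surely.}\]

For \eqref{stat} use Lemma \ref{chain} with a prime $p\in[2^{J/4},2^{J/4+1}]$. Then $m\le C_2\beta^2J^2$ for an absolute constant $C_2\ge1$. Let $J=\lfloor\sqrt{d/C_2}/\beta\rfloor$. If $2^J\ge\max(\beta,4)$, Lemma \ref{embed}(i) with $n=2^{J-2}$ gives $E\|G_n\|_{\cH_d}\ge c2^{J/4}/d$. Otherwise $2^J\le4\sqrt d$, and the bound $1/2$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{empty}]
For (i) use Lemma \ref{tree} with $q=2$, $J=\lceil\log_2n\rceil$ and $\Delta=\lceil4\beta J\rceil$, so that $m\le C\beta\log^2n$. For (ii) use Lemma \ref{chain} with $p=2$ and $J=\lceil\log_2n\rceil+2$, so that $m\le C\beta^2\log^3n$. In both cases $d\ge(2m)^4$ for large $n$, and Lemma \ref{embed}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{spurious}]
Take $W_t$ as in the proof of Theorem \ref{empty}(i), and write $W_t=(V_t,e_t)\in\F_2^{m-1}\times\F_2$. Let $Y_t=(-1)^{e_t}$ and $X_t=\phi(V_t)$, with $\phi$ from Lemma \ref{embed}(ii) for $m-1$.

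With probability at least $1/3$, the normal vector of $U$ has the form $(s,1)$ with $s\ne0$. Then $e_t=\langle s,V_t\rangle$ for all $t$. Let $H$ be the half-space belonging to $s^\perp$. Then $X_t\in H$ implies $Y_t=-1$. Given such a $U$, each nonzero value of $V_t$ has probability at least $2^{1-m}$, and $\phi(0)\notin H$. So the conditional probability of $X_t\in H$ is at least the bound in Lemma \ref{embed}(ii). Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{barrier}]
Let $J\ge1$ be maximal with $m'=2+J\lceil4\beta J\rceil\le m$. If there is no such $J$, the bound $K\ge1/2$ suffices. Take $W_t\in\F_2^{m'}\subset\F_2^m$ and $U=s^\perp$ from Lemma \ref{tree} with $\Delta=\lceil4\beta J\rceil$, independently of $\mathcal U$. Put
\[X_t=(I\{W_t\in B_i\})_{i\le\am(m)},\qquad z=(I\{s\notin A_i\})_{i\le\am(m)}.\]
Then $X_t\not\le z$ if and only if $(s,W_t)\in\mathcal U$. On average over $\mathcal U$, the set $\{x\not\le z\}$ has empirical mass at least $3/4$ and true mass at most $5/8$. Hence some fixed value of $\mathcal U$ gives an admissible row with $E\|G_n\|_{\cO_{\am(m)}}\ge2^{J/2}/8$.
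\end{proof}

\begin{remark}
Lemma \ref{tree} also shows that the covariance inequality quoted as Lemma 4.2 in \cite{Mohr} cannot hold for arbitrary Borel functions $g$. Let $J=2$, $\Delta=1$, and let $g$ indicate that $W_1,\dots,W_4\in\F_q^4$ are linearly dependent. Its mean is $1$. The mean is $O(1/q)$ if $(W_1,W_2)$ is made independent of $(W_3,W_4)$, although $\alpha(1)\le4q^{-1/2}$. In \cite{Mohr} the inequality is only used for products, where Davydov's inequality can take its place, so the results there are not affected.
\end{remark}

The upper bounds use two known inequalities. By Dehling \& Philipp \cite{DP}, bounded variables $\xi,\zeta$ in a Hilbert space, measurable with respect to $\sigma$-algebras with mixing coefficient $\alpha$, satisfy
\begin{equation}\label{hilb}
|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le C\alpha\|\xi\|_\infty\|\zeta\|_\infty.
\end{equation}
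Next let $S$ be a sum of at most $\ell$ consecutive centered real variables with $|Z_t|\le1$, and let $s^2\ge\sum_{t,u}|\Cov(Z_t,Z_u)|$. Rio's Fuk--Nagaev inequality \cite[Theorem 6.2]{Rio} gives, for $\lambda\ge r\ge1$,
\[P(|S|\ge4\lambda)\le4\big(1+\lambda^2/(rs^2)\big)^{-r/2}+C\ell\lambda^{-1}\alpha(\lfloor\lambda/r\rfloor).\]
Suppose that $\alpha(t)\le t^{-\beta}$ with $\beta\ge2$, and that $E|Z_t|\le\delta\le1$. The covariances at lag $t$ are at most $\min(\delta,4t^{-2})$ in absolute value, so one may take $s^2=C\ell\sqrt\delta$. For $\pi\in(0,1/2]$ choose $r=2\log(8/\pi)$ and $\lambda=r\big(2s+\lceil(C\ell/\pi)^{1/(1+\beta)}\rceil\big)$. This yields
\begin{equation}\label{tail}
P(|S|>\tau)\le\pi\quad\text{for}\quad\tau=C\log(1/\pi)\big(\ell^{1/2}\delta^{1/4}+\ell^{1/3}\pi^{-1/\beta}\big).
\end{equation}

The following lemma replaces the union bound used in \cite{AP,Mohr}. Its proof is a vector version of the halving argument for moment inequalities, as in Shao \& Yu \cite{SY}.

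\begin{lemma}\label{max}
Let $\beta\ge2$, and let $Z_1,\dots,Z_n$ be a $\beta$-admissible row of centered vectors in $[-1,1]^N$ with $E|Z_{t,i}|\le\delta\le1$ for all $i$. Then
\[E\max_{i\le N}\Big|\frac1{\sqrt n}\sum_{t=1}^nZ_{t,i}\Big|\le C\log(2N)\exp\Big(C\sqrt{\tfrac{\log N}{\beta}}\Big)\big(\delta^{1/4}+n^{-1/10}\big).\]
\end{lemma}

\begin{proof}
By decreasing $\beta$ it may be assumed that $\beta\le2+\log N$. Put $Q=3+\sqrt{\beta\log N}$ and $\|x\|=(N^{-1}\sum_i|x_i|^Q)^{1/Q}$. Let $S_I=\sum_{t\in I}Z_t$, and for real $\ell>0$ let $M(\ell)$ be the maximum of $E[\|S_I\|^3]^{1/3}$ over intervals with $|I|\le\ell$. Fix an absolute constant $\gamma\in(0,1/2)$ with
\[\vartheta:=(2^{1/3}+2\gamma)2^{-2/5}+(2\gamma)^{2/5}<1.\]
Let $\ell_0=\gamma^{-1-Q/\beta}$, $\ell\ge\ell_0$ and $|I|\le\ell$. Split $I$ into consecutive, possibly empty intervals $I_1,I_0,I_2$. This can be done with $|I_1|,|I_2|\le\ell/2$ and $|I_0|\le2\gamma\ell$, and with distance at least $\gamma\ell$ between $I_1$ and $I_2$.

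Take $\tau$ from \eqref{tail} with $\pi=\gamma^Q$. Let $x$ and $y$ be the vectors of absolute values of $S_{I_1}$ and $S_{I_2}$, with all entries not exceeding $\tau$ set to zero. Since $x+y\le\max(x,y)+\sqrt{xy}$ coordinatewise and $Q\ge3$,
\[\|S_I\|\le(\|x\|^3+\|y\|^3)^{1/3}+\|\sqrt{xy}\|+2\tau+\|S_{I_0}\|.\]

Equip $\R^N$ with the inner product $N^{-1}\sum_iu_iv_i$. Then $u=(x/\|x\|)^{Q/2}$ and $v=(y/\|y\|)^{Q/2}$ are unit vectors, or zero by convention, and
\[\|\sqrt{xy}\|^3=(\|x\|\|y\|)^{3/2}\langle u,v\rangle^{3/Q}.\]
For $w\in[0,1]$ one has $w^{3/Q}\le\gamma^3+\gamma^{3-Q}w$. With $\xi=\|x\|^{3/2}u$, $\zeta=\|y\|^{3/2}v$ and $M=M(\ell/2)$, it follows that
\[E\|\sqrt{xy}\|^3\le\gamma^3M^3+\gamma^{3-Q}E\langle\xi,\zeta\rangle.\]
Each coordinate of $\xi$ is nonzero with probability at most $\pi$. By the Cauchy--Schwarz inequality, $|E\xi|^2\le\pi E|\xi|^2\le\pi M^3$, and the same holds for $\zeta$. As $|\xi|,|\zeta|\le\ell^{3/2}$, inequality \eqref{hilb} gives
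\[E\|\sqrt{xy}\|^3\le2\gamma^3M^3+C(\ell_0/\ell)^\beta\ell^3\le2\gamma^3M^3+C\ell_0^2\ell.\]

Put $\psi(\ell)=\ell^{1/2}\delta^{1/4}+\ell^{2/5}$. Altogether, for $\ell\ge\ell_0$,
\[M(\ell)\le(2^{1/3}+2\gamma)M(\ell/2)+M(2\gamma\ell)+CQ\ell_0\psi(\ell).\]
For $\ell\le\ell_0$ one has $M(\ell)\le\ell\le\ell_0\psi(\ell)$. Since $\psi(a\ell)\le a^{2/5}\psi(\ell)$ for $a\le1$, the finite number $R=\sup_\ell M(\ell)/\psi(\ell)$ satisfies $R\le\vartheta R+CQ\ell_0$. Hence $M(n)\le CQ\ell_0\psi(n)$. The claim follows from $\max_i|x_i|\le N^{1/Q}\|x\|$ and the choice of $Q$.
\end{proof}

\begin{lemma}\label{chaining}
Let $\cF$ have type $(A,D)$ and let $\beta\ge2$. Then $K(\cF,\beta)\le CDAe^{CD/\beta}$. If $\log n\ge CD(D+\log A)$, every $\beta$-admissible row satisfies $E^*\|G_n\|_\cF\le CD(D+\log A)$.
\end{lemma}

\begin{proof}
For $f\in\cF$ let $l_k\le f\le u_k$ be the indicators of its bracket of size $2^{-k}$, with $l_0=0$ and $u_0=1$. Let $k_n=\lceil\log_2\sqrt n\rceil$. For $0\le k_0\le k_n$,
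\[|G_n(f)|\le|G_n(l_{k_0})|+\sum_{k_0<k\le k_n}|G_n(l_k-l_{k-1})|+|G_n(u_{k_n}-l_{k_n})|+1.\]
At level $k$ at most $(A2^k)^{2D}$ differences occur, each of $L^1(P)$-norm at most $3\cdot2^{-k}$. Also $n^{-1/10}\le2\cdot2^{-k/5}$. By Lemma \ref{max}, their expected maximum is at most
\[CD(k+\log A)\exp\Big(C\sqrt{D(k+\log A)/\beta}\Big)2^{-k/5}\le CDAe^{CD/\beta}e^{-k/20},\]
where $C\sqrt{uv}\le u/20+5C^2v$ was used. Therefore
\[E^*\|G_n\|_\cF\le E\max|G_n(l_{k_0})|+1+CDAe^{CD/\beta}e^{-k_0/20}.\]
The choice $k_0=0$ gives the first claim.

For the second, take $k_0=\lceil C(D+\log A)\rceil$ so large that the last term is at most $1$. Let $N=(A2^{k_0})^D$ and $n\ge N^3$, so that $k_0\le k_n$. By \eqref{tail} with $\pi=u/(2N)$ and a union bound, $\max|G_n(l_{k_0})|$ exceeds $C\log(2N/u)u^{-1/2}$ with probability at most $u$. Integrating over $u\in(0,1)$ bounds its mean by $C\log(2N)$.
\end{proof}

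For half-spaces the next estimate is due to Braverman, Kol, Moran \& Saxena \cite{BKMS}. A short proof for arbitrary laws is included.

\begin{lemma}\label{brackets}
The classes $\cO_d$ and $\cH_d$ have type $(Cd,Cd)$.
\end{lemma}

\begin{proof}
For each coordinate and each integer $M$, quantiles give a chain of at most $CM$ open or closed half-lines, including $\emptyset$ and $\R$. Every $(-\infty,z]$ lies between two equal or consecutive members whose probabilities differ by at most $1/M$. Products give $(CM)^d$ brackets of size $d/M$ for $\cO_d$.

Write a half-space as $H_w=\{x:\langle w,\tilde x\rangle\ge0\}$ with $\tilde x=(x,1)$. For a family $v$ of at most $d+1$ vectors, let $L_v=\bigcap_iH_{v_i}$ and
\[B_v=\{x:\langle v_i,\tilde x\rangle>0>\langle v_j,\tilde x\rangle\text{ for some }i,j\}.\]
If $w$ is a strictly positive combination of the $v_i$, then $L_v\subset H_w\subset L_v\cup B_v$. The sets $B_v$ have VC dimension at most $Cd^2\log(2d)$. By the $\ep$-net theorem \cite{HW}, some set $E$ of at most $(Cd/\ep)^C$ points meets every $B_v$ with $P(B_v)>\ep$.

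The hyperplanes $\tilde x^\perp$, $x\in E$, and the coordinate hyperplanes cut $\R^{d+1}$ into relatively open pointed cones. Choose one vector in each nonzero cone. By barycentric subdivision, every $w\ne0$ is a strictly positive combination of the vectors $v$ of a chain of cones, each lying in the closure of the next. For such a chain $B_v\cap E=\emptyset$, and so $P(B_v)\le\ep$. With $s$ hyperplanes there are at most $(s+1)^{d+1}$ open cones, and a maximal chain is determined by an open cone and $d$ hyperplanes. So there are at most $(2s+2)^{2d+2}$ chains.
\end{proof}

Lemmas \ref{chaining} and \ref{brackets} prove the upper bounds in Theorem \ref{main}.

For orthants a different inequality is needed. For a real function $g$ on a finite product $T\times\mathcal X$, let $\gamma_2(g)$ be the least $\Gamma$ for which $g(z,x)=\langle u_z,v_x\rangle$ in some Euclidean space, with $|u_z|\le1$ and $|v_x|\le\Gamma$. This is a norm, and it is submultiplicative under pointwise products. Its use with approximating polynomials is borrowed from communication complexity \cite{LS}. Interpolation with a Hilbert space, as a way to extend operators of small norm to vector-valued functions, is taken from Pisier \cite{Pisier}.

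\begin{lemma}\label{interp}
Let $|T|=N$, $|g|\le1$ and $\gamma_2(g)\le\Gamma$, where $\Gamma\ge1$. Let $\theta\in(0,1/2]$ and $\beta\ge2$. Every $\beta$-admissible row in $\mathcal X$ satisfies
\[E\max_{z\in T}|G_n(g(z,\cdot))|\le\Gamma^\theta\,(C\log(2N))^{C(1+1/(\theta\beta))\log\log(16n)}.\]
\end{lemma}

\begin{proof}
The probability space may be taken finite. On $\mathbb C^T$ define the Hilbert norm
\[|y|_H=2\inf\big\{(|v|^2+\|w\|_2^2)^{1/2}:y_z=\langle u_z,v\rangle+w_z\text{ for all }z\big\}.\]
Then $\|y\|_\infty\le|y|_H$ and $|g(\cdot,x)|_H\le2\Gamma$. Let $Q=2+\log N$, and let $B=(\ell_Q,H)_\theta$ be the complex interpolation space. It satisfies $\|y\|_\infty\le\|y\|_B\le\|y\|_Q^{1-\theta}|y|_H^\theta$. Thus $Z_t=g(\cdot,X_t)-Eg(\cdot,X_t)$ has $B$-norm at most $C\Gamma^\theta$. Rescale so that $\|Z_t\|_B\le1$.

Two estimates follow from the interpolation of operators between Bochner spaces \cite[Theorems 4.1.2 and 5.1.2]{BL}. First, for $V_k$ adapted to a filtration $(\cG_k)$,
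\begin{equation}\label{mart}
\Big\|\sum_k(V_k-E[V_k|\cG_{k-1}])\Big\|_{L^2(B)}\le C\sqrt Q\Big(\sum_k\|V_k\|_{L^2(B)}^2\Big)^{1/2},
\end{equation}
since this holds in $H$ and in $\ell_Q$, see \cite{Pin}. Second, let $V$ be measurable with respect to a $\sigma$-algebra having mixing coefficient $\alpha$ with $\cG$. The map $V\mapsto E[V|\cG]-EV$ has norm at most $2$ on $L^2(\ell_Q)$. By \eqref{hilb} it has norm at most $C\sqrt\alpha$ from $L^\infty(H)$ to $L^2(H)$. Hence its norm from $L^{2/(1-\theta)}(B)$ to $L^2(B)$ is at most $C\alpha^{\theta/2}$, and so
\begin{equation}\label{pred}
\|E[V|\cG]-EV\|_{L^2(B)}\le C\alpha^{\theta/2}\|V\|_{L^2(B)}^{1-\theta}\|V\|_{L^\infty(B)}^\theta.
\end{equation}

Let $\sigma(\ell)$ be the maximum of $\|\sum_{t\in I}Z_t\|_{L^2(B)}$ over intervals with $|I|\le\ell$. Suppose that $\sigma(\ell)\le u\sqrt\ell$ for an integer $\ell\ge2$ and some $u\ge1$, and let $k\le\lceil\ell^{\theta\beta/2}\rceil$. Cut an interval of length at most $k\ell$ into blocks of length $\ell$, and treat odd and even blocks separately. Then \eqref{mart} and \eqref{pred} give
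\[\sigma(k\ell)\le Cu\sqrt{Qk\ell}+Cku\sqrt\ell\,\ell^{-\theta(\beta-1)/2}\le C\sqrt Q\,u\sqrt{k\ell}.\]
Start from $\ell=2$ and $u=\sqrt2$. Each step with the largest $k$ multiplies $\log\ell$ by at least $1+\theta\beta/2$. So a length in $[n,2n]$ is reached within $C(1+1/(\theta\beta))\log\log(16n)$ steps, where the last step uses $k=\lceil n/\ell\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orth}]
For $n\ge\exp(Cd^2)$ the claim follows from Lemmas \ref{chaining} and \ref{brackets}. For smaller $n$, take the orthant brackets from the proof of Lemma \ref{brackets} with $M=\lceil d\sqrt n\rceil$. Then $\|G_n\|_{\cO_d}$ exceeds the maximum over their endpoints by at most $1$. Replace each coordinate by the index of the first half-line of the chain that contains it. This reduces the problem to $x,z\in\{1,\dots,M'\}^d$ with $\log M'\le Cd^2$, and so $\log N\le Cd^3$. Put $L=\log(2d)$.

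Decomposing $\{1,\dots,z_j\}$ into dyadic intervals shows that $\gamma_2(I\{x_j\le z_j\})\le Cd^2$. By Buhrman, Cleve, de Wolf \& Zalka \cite{BCWZ}, for each $k\ge1$ there is a multilinear polynomial $p_k$ of degree at most $C\sqrt{dk}$ with $|p_k(y)-\prod_jy_j|\le2^{-k}$ on $\{0,1\}^d$. By M\"obius inversion, its coefficients of degree $r$ are at most $2^{r+1}$ in absolute value. Let $p_0=0$ and
\[g_k(z,x)=(p_k-p_{k-1})\big(I\{x_1\le z_1\},\dots,I\{x_d\le z_d\}\big).\]
Then
\[I\{x\le z\}=\sum_{k\ge1}g_k(z,x),\qquad|g_k|\le3\cdot2^{-k},\qquad\gamma_2(g_k)\le\exp(CL\sqrt{dk}).\]
Applying Lemma \ref{interp} to each $2^kg_k/3$ gives
\begin{align*}
E^*\|G_n\|_{\cO_d}&\le1+\exp\Big(CL^2\Big(1+\frac1{\theta\beta}\Big)\Big)\sum_{k\ge1}2^{-k/2}\exp\big(C\theta L\sqrt{dk}\big)\\
&\le\exp\Big(CL^2\Big(1+\frac1{\theta\beta}+\theta^2d\Big)\Big).
\end{align*}
The choice $\theta=\frac12(d\beta)^{-1/3}$ completes the proof.
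\end{proof}

\end{document}
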